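# Nonparametric Deconvolution Rates for convMMD using a Single Quadratic Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A density observed through additive noise can be estimated by matching a noise-convolved model to the data in maximum mean discrepancy (convMMD). Vashistha, Sarkar and Farahi proved that, over Sobolev-bounded sieves, this estimator converges in $L_2$ at a polynomial rate when noise and kernel are ordinary-smooth, and at a logarithmic rate when either is super-smooth. We give a short, elementary proof of their theorem. Adding the squared Sobolev norm of the error to $N$ times its squared convMMD produces a quadratic form with bounded expectation. Both rates follow from a pointwise lower bound on the Fourier multiplier of this form. The proof uses no kernel mean embedding, concentration inequality, frequency cutoff or interpolation inequality. It requires fewer assumptions and bounds the mean squared error at every sample size. We also obtain the accompanying empirical Bayes denoising theorem from a single identity.

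## 1 Introduction

Measurement error blurs the distribution that an experiment is meant to reveal. In the additive model $\widetilde X=X+U$, the law of the error $U$ is known and only copies of $\widetilde X$ are recorded. *Deconvolution* asks for the density of $X$, and *denoising* asks for the value of $X$ behind a given record.

Classical estimators divide by the characteristic function of the error [1, 2]. Their accuracy is polynomial in the sample size when this function decays polynomially, and logarithmic when it decays exponentially [1, 3]. The convMMD approach of Vashistha, Phillips, Sarkar and Farahi [4] avoids the division: it adds simulated error to a candidate model and compares the result with the data. Vashistha, Sarkar and Farahi [5] carried this approach to growing sieves. Their main result [5, Theorem 3.6] establishes the same two kinds of rates for the convMMD estimator.

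Their proof has two stages. The first is an oracle inequality in a reproducing kernel Hilbert space (RKHS), obtained from McDiarmid's inequality in the manner of [6]. The second converts this to an $L_2$ bound by cutting the frequency domain in two, estimating each part, and tuning the cutoff in each regime. Both stages have familiar alternatives. Chérief-Abdellatif and Alquier [7] give an oracle inequality in expectation, and regularization theory passes from weak to strong norms by interpolation in Hilbert scales [8, 9].

We replace the two stages with one chain of inequalities. Merging a data-fit constraint and a smoothness constraint into one quadratic form is an old device in deterministic inverse problems. It appears in Miller's least squares method [10] and in the optimal recovery theory of Melkman and Micchelli [11]. It suits convMMD because both constraints are diagonal in the Fourier domain, and because the merged form is bounded by a linear expression in the training loss. The only probabilistic calculation left is the variance of a sample mean.

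Our contribution is the resulting proof. It covers every case of [5, Theorem 3.6], relies on no result of [4] or [5], and strengthens the conclusion from a rate in probability to a rate in mean square. We also shorten the proof of the denoising result [5, Theorem 3.7].

## 2 Method

This section recalls the estimators of [5], which we analyze without modification.

### 2.1 Problem Setup

Let $X\in\mathbb R^d$ have density $p$, and let $U$ be independent of $X$ with known law $m$. The observations $\widetilde X_1,\dots,\widetilde X_N$ are i.i.d. with density $\widetilde p=p*m$, and $P_N$ is their empirical measure.

For an integrable function or finite signed measure $f$, put $\phi_f(t)=\int e^{it^\top x}f(dx)$. Write $\langle t\rangle=(1+\|t\|^2)^{1/2}$ and $d\mu=(2\pi)^{-d}dt$. Plancherel's identity and the definition of the Sobolev norm then read

$$
\|f\|_2^2=\int|\phi_f|^2\,d\mu,\qquad \|f\|_{H^\beta}^2=\int\langle t\rangle^{2\beta}|\phi_f|^2\,d\mu .
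$$

### 2.2 The Sieve convMMD Estimator

Fix a translation-invariant kernel $k$. The loss of a candidate density $q$ is the squared MMD between $P_N$ and $q*m$:

$$
L_N(q)=\iint k(x-y)\,\sigma_q(dx)\,\sigma_q(dy),\qquad \sigma_q=P_N-q*m. \tag{1}
$$

Given a class of densities $\mathcal Q_J=\{q_\theta:\theta\in\Theta_J\}$, the estimator $\widehat q=q_{\widehat\theta_N}$ is any measurable minimizer of $L_N$ over $\mathcal Q_J$.

### 2.3 Empirical Bayes Denoising

When $m$ has a density, a prior $q$ gives the posterior mean

$$
\widehat x_q(y)=\frac{\int x\,m(y-x)\,q(x)\,dx}{(q*m)(y)},
$$

which we set to zero where the denominator vanishes. The oracle denoiser is $\widehat x^*=\widehat x_p$, and the empirical Bayes denoiser is $\widehat x^{\mathrm{EB}}=\widehat x_{\widehat q}$.

## 3 Theoretical Guarantees

The assumptions are listed in Appendix A, and all of them follow from the hypotheses of [5, Theorem 3.6]. Complete proofs are in Appendix B. The analysis rests on the number

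$$
\lambda_N=\inf_{t\in\mathbb R^d}\Big\{N\,W(t)+\langle t\rangle^{2\beta}\Big\},\qquad W=|\phi_m|^2\phi_k. \tag{2}
$$

**Theorem 3.1 (Finite-sample oracle inequality in $L_2$).** *Let Assumptions A.1, A.2, A.4 and A.6 hold, and put $B=C_B+\|p\|_{H^\beta}$. For all $N$ and $J$,*

$$
\mathbb E\|\widehat q-p\|_2^2\le\frac1{\lambda_N}\Big(4K+B^2+2\|k\|_1\,N\inf_{q\in\mathcal Q_J}\|q-p\|_2^2\Big). \tag{3}
$$

**Remark 3.2.** A unit of squared error at frequency $t$ costs $NW(t)$ in fit and $\langle t\rangle^{2\beta}$ in smoothness. The bracket in (3) bounds the expected total cost, and $\lambda_N$ is the cost at the cheapest frequency.

### 3.1 Nonparametric Guarantees

A lower bound on $\lambda_N$ gives the main theorem.

**Theorem 3.3 ($L_2$ rates).** *Let Assumptions A.1–A.7 hold, and take $J=J_N\gtrsim N^{d/(2\beta)}$. Define $r_N$ as follows.*

**Case A (ordinary-smooth noise and kernel).** *Under (OS-N) and (OS-K),*

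$$
r_N=N^{-\beta/(2\beta+2\gamma+\nu)}.
$$

**Case B (super-smooth noise or kernel).** *For the other three combinations,*

$$
r_N=(\log N)^{-\beta/\gamma^*},\qquad
\gamma^*=\begin{cases}\gamma&\text{under (SS-N), (OS-K)},\\ \nu&\text{under (OS-N), (SS-K)},\\ \max(\gamma,\nu)&\text{under (SS-N), (SS-K)}.\end{cases}
$$

*Then $\mathbb E\|\widehat q-p\|_2^2\le Cr_N^2$ for all $N\ge2$, with $C$ independent of $N$. In particular, $\|\widehat q-p\|_2=O_p(r_N)$.*

The last assertion, with $J_N\asymp N^{d/(2\beta)}$, is [5, Theorem 3.6]. The constant $C$ depends on $p$ only through $\|p\|_{H^\beta}$ and $C_{\mathrm{approx}}$. We do not need moments of the noise, upper bounds in the decay conditions, or the restriction $\beta>d/2$.

### 3.2 Empirical Bayes Denoising Guarantees

The passage from deconvolution to denoising is deterministic.

**Theorem 3.4 (Denoising).** *Suppose that $m$ has a density, and let $p,q\in L_2$ be densities supported in $\{\|x\|\le M\}$. If $\widetilde p\ge\rho>0$ on a Borel set $\mathcal K$, then*

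$$
\int_{\mathcal K}\|\widehat x_q(y)-\widehat x_p(y)\|^2\,\widetilde p(y)\,dy\le\frac{4M^2}{\rho}\,\|q-p\|_2^2 .
$$

Taking $q=\widehat q$ and applying Theorem 3.3 shows that the excess risk of $\widehat x^{\mathrm{EB}}$ over $\mathcal K$ has expectation $O(r_N^2)$. This contains [5, Theorem 3.7]. The proof divides only by the true marginal $\widetilde p$, so the uniform convergence of $\widehat q*m$ established in [5] is not needed. The inequality is a posterior-mean analogue of known results on stability with respect to the prior [12].

### 3.3 Comparison with Existing Arguments

The proof in [5] is the only previous proof of its Theorem 3.6 that we know. Our argument shares with it Plancherel's identity, the Fourier expression for the MMD, and the comparison of $\widehat q$ with a good element of the sieve. The remaining steps change as follows.

| Task | Proof in [5] | Present proof |
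|---|---|---|
| Sampling and approximation errors | RKHS embedding, bounded differences, McDiarmid's inequality, a variance bound and a bias bound | One bias–variance calculation, (5) |
| Passage to $L_2$ | A cutoff, with separate low- and high-frequency estimates | The definition of $\lambda_N$, used in (6) |
| Rates | Balancing the cutoff in each regime | Substitution into (7) |

One could also shorten [5] by combining [7, Theorem 3.1] with an interpolation inequality. That route avoids McDiarmid's inequality, but it still needs the Fourier expression and the bias and variance bounds. It then adds a nonlinear step that depends on the regime. In Case A this is Hölder's inequality. In Case B it is Jensen's inequality, for which a concave majorant of logarithmic type must be constructed (compare [9, Lemmas 2.3–2.5]). Here a single linear inequality serves all four combinations of noise and kernel, and the decay conditions enter only after all integrals and expectations are gone.

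## 4 Conclusion

The convMMD estimator and the true density are both smooth, and both fit the data to within $O(1/N)$ in expected loss. Their difference is therefore bounded in mean square in a norm whose Fourier multiplier is at least $\lambda_N$. This accounts for the polynomial and the logarithmic rates together.

**Limitations.** The exponents are those of [5], and we make no claim that they are optimal. As in [5], the approximation rate and the uniform Sobolev bound are hypotheses on the sieve, and the estimator minimizes the exact loss. The exponential tail bound in convMMD distance [5, Theorem 3.1] is a separate statement, which we neither use nor reprove.

## Appendix A. Assumptions

Each assumption is followed by the hypotheses of [5] that imply it. All constants are positive and independent of $N$ and $J$, and the decay conditions hold for every $t\in\mathbb R^d$.

### Data-Generating Assumptions

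**Assumption A.1 (Sampling).** The observations are i.i.d. from $p*m$, with $m$ known. For heteroscedastic errors, $m$ is the marginal error law. See [5, Section 2.1, A.1, A.2].

**Assumption A.2 (Latent smoothness).** $\|p\|_{H^\beta}<\infty$ for some $\beta>0$. See [5, A.6].

**Assumption A.3 (Noise decay).** One of the following holds; see [5, A.5].

- (OS-N): $|\phi_m(t)|\ge c\,\langle t\rangle^{-\gamma}$.
- (SS-N): $|\phi_m(t)|\ge c\exp(-c_m\|t\|^\gamma)$.

### Model and Method Assumptions

**Assumption A.4 (Kernel).** The function $k$ is positive definite, continuous and integrable, with $k(0)\le K$ and $\phi_k>0$. See [5, A.7] and Remark A.8.

**Assumption A.5 (Kernel decay).** One of the following holds; see [5, A.8].

- (OS-K): $\phi_k(t)\ge c\,\langle t\rangle^{-\nu}$.
- (SS-K): $\phi_k(t)\ge c\exp(-c_k\|t\|^\nu)$.

**Assumption A.6 (Bounded sieve).** $\|q\|_{H^\beta}\le C_B$ for all $J$ and all $q\in\mathcal Q_J$. See [5, A.12]; the independence of $J$ is made explicit in [5, Appendix C].

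**Assumption A.7 (Approximation).** $\inf_{q\in\mathcal Q_J}\|q-p\|_2\le C_{\mathrm{approx}}J^{-\beta/d}$. See [5, A.9, A.10], where the norm is taken over a set that supports all the densities.

**Remark A.8.** In [5], continuity of $k$ is assumed where the oracle inequality is proved. It is no restriction. Without it we still have $|k|\le K$, so the $\mathcal N(0,\varepsilon I)$ density $g_\varepsilon$ satisfies $\int\phi_k\,e^{-\varepsilon\|t\|^2/2}d\mu=\int k\,g_\varepsilon\le K$. Letting $\varepsilon\downarrow0$ gives $\int\phi_k\,d\mu\le K$. By Fourier inversion, $k$ then agrees almost everywhere with a kernel satisfying A.4. Since $q*m$ has a density, this replacement shifts (1) by a term that does not involve $q$, and the estimator is unchanged.

## Appendix B. Proofs

Besides Plancherel's identity, we use Fourier inversion in the following form [13, Chapter I, Corollary 1.26]: if $k$ is continuous and integrable with $\phi_k\ge0$, then $\phi_k$ is integrable and $k(x)=\int e^{-it^\top x}\phi_k\,d\mu$ for all $x$. In particular, $\int\phi_k\,d\mu=k(0)\le K$.

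### Proof of Theorem 3.1

Insert the inversion formula into (1). Fubini's theorem gives the standard expression (compare [14, Corollary 4])

$$
L_N(q)=\int|\phi_{P_N}-\phi_q\phi_m|^2\,\phi_k\,d\mu. \tag{4}
$$

For each $t$, the variable $\phi_{P_N}(t)$ is an average of $N$ independent variables of modulus one. Its mean is $\phi_p(t)\phi_m(t)$ and its variance is at most $1/N$. Since $|\phi_m|\le1$ and $\phi_k\le\|k\|_1$, every nonrandom density $q\in L_2$ satisfies

$$
\mathbb E L_N(q)\le\int\Big(\frac1N+|\phi_q-\phi_p|^2\Big)\phi_k\,d\mu\le\frac KN+\|k\|_1\|q-p\|_2^2. \tag{5}
$$

Now fix $q\in\mathcal Q_J$. Then

$$
\begin{aligned}
\lambda_N\|\widehat q-p\|_2^2
&\le N\int|\phi_{\widehat q}\,\phi_m-\phi_p\phi_m|^2\,\phi_k\,d\mu+\|\widehat q-p\|_{H^\beta}^2\\
&\le 2N L_N(\widehat q)+2N L_N(p)+B^2\\
&\le 2N L_N(q)+2N L_N(p)+B^2 .
\end{aligned} \tag{6}
$$

The first line is the inequality $\lambda_N\le NW(t)+\langle t\rangle^{2\beta}$ integrated against $|\phi_{\widehat q}-\phi_p|^2d\mu$. The second uses (4), the inequality $|a-b|^2\le2|z-a|^2+2|z-b|^2$ with $z=\phi_{P_N}(t)$, and $\|\widehat q-p\|_{H^\beta}\le B$. The third holds because $\widehat q$ minimizes $L_N$.

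Take expectations in (6) and apply (5) to $q$ and to $p$. This gives

$$
\lambda_N\,\mathbb E\|\widehat q-p\|_2^2\le4K+B^2+2\|k\|_1N\|q-p\|_2^2,
$$

and the infimum over $q\in\mathcal Q_J$ yields (3). ∎

### Proof of Theorem 3.3

By Assumption A.7 and the choice of $J_N$,

$$
N\inf_{q\in\mathcal Q_{J_N}}\|q-p\|_2^2\le C_{\mathrm{approx}}^2\,N J_N^{-2\beta/d}=O(1).
$$

The bracket in (3) is therefore bounded, and it suffices to prove $\lambda_N\gtrsim r_N^{-2}$.

Fix $t$ and put $h=NW(t)+\langle t\rangle^{2\beta}$. Neither summand exceeds $h$, so

$$
N\le\frac{h}{W(t)},\qquad\langle t\rangle\le h^{1/(2\beta)}. \tag{7}
$$

Below, $C_0$ is a constant independent of $t$ and $N$.

**Case A.** The decay conditions give $1/W(t)\le C_0\langle t\rangle^{2\gamma+\nu}$. By (7),

$$
N\le C_0\,h^{(2\beta+2\gamma+\nu)/(2\beta)}.
$$

Hence $h\gtrsim N^{2\beta/(2\beta+2\gamma+\nu)}=r_N^{-2}$.

**Case B.** We use $\log x\le x^s/s$ for $x,s>0$. Up to an additive constant, each factor of $W$ contributes to $\log(1/W(t))$ at most a multiple of $\log\langle t\rangle$ or a multiple of $\|t\|^s$ with $s\le\gamma^*$. Thus $\log(1/W(t))\le C_0\langle t\rangle^{\gamma^*}$. By (7),

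$$
\log N\le\log h+C_0\,h^{\gamma^*/(2\beta)}\le\Big(\frac{2\beta}{\gamma^*}+C_0\Big)h^{\gamma^*/(2\beta)}.
$$

Hence $h\gtrsim(\log N)^{2\beta/\gamma^*}=r_N^{-2}$.

Both bounds are uniform in $t$, so $\lambda_N\gtrsim r_N^{-2}$ and $\mathbb E\|\widehat q-p\|_2^2\le Cr_N^2$. Markov's inequality then gives $\mathbb P(\|\widehat q-p\|_2>u\,r_N)\le C/u^2$ for every $u>0$. ∎

### Proof of Theorem 3.4

The convolutions $p*m$ and $q*m$ are finite almost everywhere. Fix $y\in\mathcal K$ at which both are finite, and put $a=\widehat x_q(y)$. Then $\|a\|\le M$ and $\int(x-a)\,m(y-x)\,q(x)\,dx=0$, also when $(q*m)(y)=0$. Consequently,

$$
\widetilde p(y)\,\big(\widehat x_p(y)-a\big)=\int(x-a)\,m(y-x)\,\big(p(x)-q(x)\big)\,dx .
$$

The right side has norm at most $2M\,(|p-q|*m)(y)$. Square, divide by $\widetilde p(y)\ge\rho$, and integrate over $\mathcal K$:

$$
\int_{\mathcal K}\|\widehat x_q-\widehat x_p\|^2\,\widetilde p\,dy
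\le\frac{4M^2}{\rho}\,\big\||p-q|*m\big\|_2^2
\le\frac{4M^2}{\rho}\,\|p-q\|_2^2 .
$$

The last step is Young's inequality $\|f*m\|_2\le\|f\|_2\|m\|_1$, with $\|m\|_1=1$. ∎
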